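# Profiting from an Insured Loss: Optimal Over-Insurance of a Durable Good under Lumpy Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an agent who chooses her own insurance on a durable good ever arranges to be better off after the good is damaged. The setting is the jump-diffusion model of Arandjelović, Perera, Shevchenko, Siu and Sun, with risk aversion $\gamma\neq1$ and premium loading $\varphi\ge1$. For a divisible good the answer is no, with or without proportional trading costs. The answer changes if every adjustment requires selling the whole good at a fractional cost $\theta$. We assume that the frictionless solution is nondegenerate for loadings in an interval $[1,\bar\varphi]$. For these loadings and all small $\theta$, we construct the exact optimal strategy. It makes the agent gain from a loss in some states if and only if $\varphi<\varphi^*(\theta)=1+C\theta^{3/4}+O(\theta)$, with $C>0$ explicit. At a fair premium, the fraction of time spent in those states tends to one half as $\theta\to0$. For arbitrary $\theta\in(0,1)$ with finite value function, and all loadings close to one, we prove that forbidding such gains is a binding constraint in the Hamilton–Jacobi–Bellman equation.

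## 1. Introduction

Insurance on houses and cars rests on the indemnity principle: a loss should not leave the insured better off. The principle is usually defended as a protection against deliberate damage; see Huberman et al. (1983) and Lauzier (2021). In the classical theory it costs an honest buyer nothing, since Mossin (1968) and Arrow (1971) showed that a positive loading leads her to less than full coverage. Exceptions are known when the loss is correlated with a background risk (Doherty and Schlesinger, 1983), or when it destroys an irreplaceable good that is inferior (Cook and Graham, 1977).

Arandjelović et al. (2019) solve a continuous-time problem with a perishable good, an insurable durable good and a stock that can crash. They place no upper bound on coverage, but their frictionless agent never uses this freedom. We ask whether she would use it if the durable good were costly to trade.

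There are two standard models of such costs. In Cuoco and Liu (2000) the good is divisible and the cost is proportional to the quantity traded. In Grossman and Laroque (1990), Damgaard et al. (2003) and Amaro de Matos and Silva (2014) the cost is *lumpy*: the whole good must be sold. Sun et al. (2019) added insurance to the lumpy model and treated it numerically, and Arandjelović et al. (2019) leave transaction costs for future work. Closest to our mechanism are Chetty and Szeidl (2007), who show that adjustment costs can make large gambles attractive. To our knowledge, the loadings at which the insured chooses to gain from damage have not been studied.

Our contributions are the following. The first three require Assumption A in Section 3, a nondegeneracy condition on the frictionless solution for $\varphi\in[1,\bar\varphi]$.

1. For small lumpy costs $\theta$ we construct and verify an exactly optimal strategy, for both $0<\gamma<1$ and $\gamma>1$.
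2. This strategy violates the indemnity principle precisely when $\varphi<\varphi^*(\theta)=1+C\theta^{3/4}+O(\theta)$. We find the limiting frequency and size of the violation. The agent does more than insure her moving costs: she can restore her original position and keep a surplus of order $\theta^{3/4}$.
3. For every $\theta\in(0,1)$ with finite value function, and all loadings close to one, the principle binds in the Hamilton–Jacobi–Bellman (HJB) equation on a non-null set of states. No regularity of the value function is assumed.
4. For a divisible good with finite value function, the principle never binds.

Several tools are borrowed. The fourth-root scaling and quartic profile for fixed costs appear in Atkinson and Wilmott (1995) and Altarovici et al. (2015). The latter prove an expansion of the value and give an almost optimal policy. Our question concerns the marginal value of wealth at a higher order, so we construct the exact solution. We do so with the implicit function theorem, as Gerhold et al. (2012) did for proportional costs. For $\gamma>1$ we use the perturbation argument of Davis and Norman (1990) and Herdegen et al. (2021).

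Section 2 defines the model, Section 3 states the results, Section 4 evaluates the formulas and Section 5 concludes. The proofs are in the appendices.

## 2. The model

Let $\mathbf B=(B_1,B_2)$ be a Brownian motion and let $N_1,N_2$ be Poisson processes with intensities $\lambda_1,\lambda_2>0$, all independent. We use their augmented filtration. The interest rate is $r$. The stock price $S$, the durable-good price $P$ and, between trades, the durable stock $K$ satisfy

$$
\frac{dS}{S_-}=\mu_S\,dt+\sigma_S\,dB_1-\eta\,(dN_1-\lambda_1dt),\qquad
\frac{dP}{P}=\mu_P\,dt+\sigma\cdot d\mathbf B,\qquad
\frac{dK}{K_-}=-\delta\,dt-\ell\,dN_2 .
$$

Here $\sigma_S>0$, $\sigma=(\sigma_1,\sigma_2)$ with $\sigma_2\ne0$, and $\eta,\ell\in(0,1)$. The agent consumes at rate $c>0$ and holds the amount $\pi$ in the stock. She buys coverage $q\ge0$, payable when $N_2$ jumps, at the premium rate $\varphi\lambda_2q$. She cannot influence $N_2$.

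Selling the durable good costs a fraction $\theta\in(0,1)$ of its value. Let $R=(1-\theta)KP$ be its resale value, and let $W$ be financial wealth plus $R$. Put $\mu=\mu_S+\eta\lambda_1-r$ and $\nu=\mu_P-r-\delta$. Between trades,

$$
\begin{aligned}
dR&=R_-\big((\mu_P-\delta)\,dt+\sigma\cdot d\mathbf B-\ell\,dN_2\big),\\
dW&=(rW-c-\varphi\lambda_2q+\mu\pi+\nu R)\,dt+\sigma_S\pi\,dB_1+R\,\sigma\cdot d\mathbf B-\eta\pi\,dN_1+(q-\ell R_-)\,dN_2 .
\end{aligned}\tag{2.1}
$$

A trade replaces the good by one with resale value $R'>0$, so that

$$
(W,R)\mapsto(W-\varepsilon R',R'),\qquad \varepsilon=\frac{\theta}{1-\theta}.\tag{2.2}
$$

A strategy $\Pi$ consists of predictable processes $(c,\pi,q)$, stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity, and $\mathcal F_{\tau_n}$-measurable choices of $R'$. If a trade coincides with a Poisson jump, the jump comes first. The strategy is *admissible* if $W$, its left limits, and

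$$
W^{(1)}=W_--\eta\pi,\qquad W^{(2)}=W_--\ell R_-+q
$$

are positive, and $c+\pi^2+q+(W^{(1)})^{1-\gamma}+(W^{(2)})^{1-\gamma}$ is almost surely locally integrable. For example, the agent may trade once to reach $R<W$, and then take $\pi=q=0$ and $c=W-R$.

Fix $\rho>0$, $\beta\in(0,1)$ and $\gamma>0$ with $\gamma\neq1$. Put $B=1-\gamma$, $A=-(1-\beta)B$ and $u(c,k)=(c^\beta k^{1-\beta})^B/B$. Since $u(c,K)$ is a positive constant multiple of $u(c,R/P)$, we define

$$
J(\Pi)=\mathbb E\int_0^\infty e^{-\rho t}u(c,R/P)\,dt,\qquad V(w,R,p)=\sup_\Pi J(\Pi).
$$

Inside integrals we abbreviate $u(c,R/P)$ to $u$. The function $V$ is homogeneous of degree $B$ in $(w,R)$ and of degree $A$ in $p$. It is nondecreasing in $w$ and nonincreasing in $\theta$ and $\varphi$, because any saving can be left in the bank. The value of an immediate trade is

$$
\mathcal MV(w,p)=\sup_{0<R'<w/\varepsilon}V(w-\varepsilon R',R',p),
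$$

and the *no-trade region* is $\{V>\mathcal MV\}$.

A coverage level $q\ge0$ with $w-\ell R+q>0$ obeys the **indemnity principle** if

$$
V(w-\ell R+q,(1-\ell)R,p)\le V(w,R,p).\tag{2.3}
$$

Otherwise the agent *gains from a loss*. Some level always obeys (2.3). If $w>\ell R$, take $q=0$: an agent with the same financial wealth and a larger stock can copy any strategy. If $w\le\ell R$, take $q=\ell(R-w)$, which multiplies $(w,R)$ by $1-\ell$.

Coverage enters the HJB equation only through $\lambda_2$ times

$$
V(w-\ell R+q,(1-\ell)R,p)-\varphi\,q\,V_w(w,R,p).\tag{2.4}
$$

We say that the principle **binds** at a state if $V_w$ exists there and imposing (2.3) strictly lowers the supremum of (2.4) over $q$.

## 3. Solution and verification theorem

### 3.1. The HJB equation

Write $z=R/w=e^y$ and $(\hat c,\hat\pi,\hat q)=(c,\pi,q)/w$, and put

$$
\begin{gathered}
m=r-\hat c-\varphi\lambda_2\hat q+\mu\hat\pi+\nu z,\qquad b=(\sigma_S\hat\pi+\sigma_1z,\ \sigma_2z),\qquad g=\mu_P-\tfrac12|\sigma|^2,\\
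j_1=1-\eta\hat\pi,\qquad j_2=1-\ell z+\hat q .
\end{gathered}
$$

The shares are *feasible* if $\hat c,z,j_1,j_2>0$ and $\hat q\ge0$. Arandjelović et al. (2019) reduce the frictionless HJB equation for $V^0(w,p)=\alpha_vp^Aw^B/B$ to $\max H=0$, where, after division by $\alpha_v$,

$$
H(\hat c,\hat\pi,z,\hat q)=\frac{(\hat c^\beta z^{1-\beta})^B}{\alpha_vB}-\frac\rho B+m-\frac{|b|^2}2-(1-\beta)g+\frac B2|b-(1-\beta)\sigma|^2+\sum_{i=1}^2\lambda_i\frac{j_i^B-1}{B}.
$$

The Hessian of $H$ is negative definite. Indeed, the first term has a negative definite Hessian in $(\hat c,z)$, the quadratic part is $-\gamma|b|^2/2$, and $j^B/B$ has negative second derivative.

**Assumption A.** There is $\bar\varphi\in(1,(1-\ell)^{-\gamma})$ with the following property. For each $\varphi\in[1,\bar\varphi]$, some $\alpha_v>0$ and feasible $\alpha=(\alpha_c,\alpha_\pi,\alpha_k,\alpha_q)$ satisfy $\max H=H(\alpha)=0$, $\alpha_\pi\ne0$ and $\alpha_q>0$.

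The first-order condition for coverage gives $j_2=\varphi^{-1/\gamma}$ at $\alpha$. Since $\partial H/\partial\alpha_v$ has a fixed sign, $(\alpha_v,\alpha)$ is unique. By the implicit function theorem it is analytic in $\varphi$. At $\varphi=1$ any solution has $\alpha_q=\ell\alpha_k>0$. Assumption A therefore holds for some $\bar\varphi$ whenever the frictionless equation has a solution at a fair premium with a nonzero stock position.

Call $\psi:\mathbb R\to\mathbb R$ a *test function* if it is $C^1$ and piecewise $C^2$ with finitely many pieces, and $\psi,\psi',\psi''$ are bounded. At a junction we fix one of the one-sided values of $\psi''$. For $\omega\in\mathbb R$ let

$$
\Phi(w,R,p)=e^{B(\psi(y)-\omega)}V^0(w,p).\tag{3.1}
$$

In both risk-aversion regimes, $B\Phi>0$ and $\Phi$ increases with $\psi-\omega$.

Itô's formula holds for functions with an absolutely continuous derivative (Protter, 2005, Theorem IV.71). It shows that, between trades, the drift of $e^{-\rho t}\Phi+\int_0^te^{-\rho s}u\,ds$ is $e^{-\rho t}B\Phi\,\mathcal H$, where

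$$
\begin{aligned}
\mathcal H={}&\frac{e^{B(\omega-\psi)}(\hat c^\beta z^{1-\beta})^B}{\alpha_vB}-\frac\rho B+(1-\psi')\Big(m-\frac{|b|^2}2\Big)-(1-\beta)g+\psi'(g-\delta)+\frac{\psi''}2|\sigma-b|^2\\
&+\frac B2\big|(1-\psi')b+(\psi'-1+\beta)\sigma\big|^2+\sum_{i=1}^2\lambda_i\frac{j_i^Be^{B(\psi(y_i)-\psi)}-1}{B}.
\end{aligned}\tag{3.2}
$$

Here $\psi,\psi',\psi''$ are evaluated at $y$. The post-jump states are $y_1=y-\log j_1$ and $y_2=y+\log(1-\ell)-\log j_2$.

### 3.2. Verification and the solution for small costs

**Lemma 1.** *Let Assumption A hold, let $\varphi\in[1,\bar\varphi]$, and let $\Pi$ be admissible. Suppose that $\psi$ is a test function and that $\mathcal H\le0$ for all feasible shares.*

*(a) If $J(\Pi)>-\infty$, then, with $\Phi(\tau_1)$ evaluated just before the first trade,*

$$
\mathbb E\Big[\int_0^{\tau_1}e^{-\rho t}u\,dt+e^{-\rho\tau_1}\Phi(\tau_1)\mathbf 1_{\tau_1<\infty}\Big]\le\Phi(w,R,p).
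$$

*(b) If $0\le\psi(y)\le\log(1+\varepsilon e^y)$ for all $y$, then $J(\Pi)\le\Phi(w,R,p)$. Equality requires $\mathcal H=0$ along $\Pi$, $dt\otimes d\mathbb P$-a.e.*

*(c) If $\mathcal H=0$ along $\Pi$, its trades leave $\Phi$ unchanged, and its shares stay in a compact feasible set, then $J(\Pi)=\Phi(w,R,p)$.*

Put $y_0=\log\alpha_k$ and $\Lambda=\lambda_1\eta^2(1-\eta\alpha_\pi)^{-\gamma-1}$, and define

$$
\begin{gathered}
\sigma_Y^2=\big((1-\alpha_k)\sigma_1-\sigma_S\alpha_\pi\big)^2+(1-\alpha_k)^2\sigma_2^2,\\
\kappa=\gamma\left[\frac{(1-\beta)\alpha_c}{\beta(1-\beta B)}+\alpha_k^2\Big(\sigma_2^2+\frac{\sigma_1^2\Lambda}{\sigma_S^2+\Lambda}\Big)\right],\qquad
\Delta=\Big(\frac{12\alpha_k\sigma_Y^2}{\kappa}\Big)^{1/4}.
\end{gathered}\tag{3.3}
$$

Since $\alpha_\pi\ne0$ and $\sigma_2\neq0$, we have $\sigma_Y^2>0$.

**Theorem 3.1.** *Under Assumption A there is $\theta_0>0$ such that the following holds for $0<\theta<\theta_0$ and $\varphi\in[1,\bar\varphi]$.*

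*(i) $V$ has the form (3.1), where the test function $\psi$ is positive on a band $(y_-,y_+)$ and zero elsewhere. It is optimal to use the unique maximiser of $\mathcal H$ inside the band, and to trade to a point $y_*$ of the band whenever $y$ is outside it. Under this band strategy every Poisson jump triggers a trade.*

*(ii) Let $h=\varepsilon^{1/4}$. Uniformly in $\varphi$,*

$$
y_\pm=y_0\pm\Delta h+O(h^2),\qquad y_*=y_0+O(h^2),\qquad \omega=\frac{\beta\kappa\Delta^2}{6\alpha_c}h^2+O(h^3).
$$

*On the band, $h^{-4}\psi(y_0+h\xi)=\alpha_k(1-\xi^2/\Delta^2)^2+O(h)$, together with two derivatives in $\xi$.*

*(iii) Every optimal strategy satisfies, $dt\otimes d\mathbb P$-a.e., $y\in[y_-,y_+]$ and*

$$
q=\ell R+W\Big(\big[\varphi\,e^{B\psi(y)}(1-\psi'(y))\big]^{-1/\gamma}-1\Big).\tag{3.4}
$$

Setting $\psi=0$ in (3.4) recovers the frictionless deductible $(1-\varphi^{-1/\gamma})W$. With lumpy costs the deductible depends on the state and can be negative.

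### 3.3. Failure of the indemnity principle

Let

$$
C=\frac{8\alpha_k}{3\sqrt3\,\Delta},\qquad\text{evaluated at }\varphi=1.
$$

After a loss, the agent could sell what remains and buy a good identical to the original. The cash left from her claim would then be the *surplus* $q-\ell KP-\theta(1-\ell)KP$.

**Theorem 3.2.** *Let Assumption A hold.*

*(i) For small $\theta$ there is a critical loading*

$$
\varphi^*(\theta)=1+C\theta^{3/4}+O(\theta).
$$

*If $\varphi^*(\theta)\le\varphi\le\bar\varphi$, every optimal strategy obeys (2.3) a.e. If $1\le\varphi<\varphi^*(\theta)$, the optimal coverage (3.4) makes the agent gain from a loss on a nonempty open subset of the band. The band strategy spends a positive long-run fraction of time there.*

*(ii) Fix $\chi\in[0,1)$ and let $\varphi=1+\chi C\theta^{3/4}$. As $\theta\to0$, that fraction tends to*

$$
2\sin v\,\Big(1-\frac{\cos v}{\sqrt3}\Big),\qquad v=\tfrac13\arccos\chi .\tag{3.5}
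$$

*At a fair premium the limit is $1/2$.*

*(iii) For the loading in (ii), the largest surplus over the band, as a fraction of $W$, is*

$$
\frac{(1-\chi)C}{\gamma}\,\theta^{3/4}+O(\theta).
$$

The gains occur in the lower half of the band, where the good is too small for the agent's wealth but not yet worth replacing. Extra money is of reduced use to her there, because she cannot add to the durable good without paying the cost. A loss forces the replacement and restores the marginal value of money. She therefore moves wealth into the loss state.

The effect is not confined to small costs, or to losses large enough to force a trade.

**Theorem 3.3.** *Let Assumption A hold and let $\theta\in(0,1)$. If $\gamma>1$, suppose also that $V$ is finite for some loading greater than one. Then there is $\varphi_\theta>1$ such that, for each $\varphi\in[1,\varphi_\theta)$, the indemnity principle binds on a Lebesgue non-null set of ratios $w/R$ in the no-trade region.*

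Theorem 3.3 concerns the coverage rule (2.4) formed from the true value function. It does not assert that an optimal strategy exists for large $\theta$.

For comparison, call the good *divisible* if (2.2) is replaced by adding $dL^+-dL^-$ to $dR$ and $-\varepsilon\,dL^+$ to $dW$. Here $L^\pm$ are nondecreasing adapted processes, and $R$ must stay positive. The next result is a dynamic counterpart of the normal-good case of Cook and Graham (1977).

**Proposition 3.4.** *Let the good be divisible, let $\theta\in[0,1)$ and $\varphi\ge1$, and suppose that $V$ is finite. Wherever $V_w$ exists, each coverage level violating (2.3) gives a strictly smaller value of (2.4) than some level obeying it. In particular, the principle never binds.*

## 4. Numerical illustration

We use the baseline of Arandjelović et al. (2019):

- preferences: $\rho=0.03$, $\gamma=0.5$, $\beta=0.75$;
- financial market: $r=0.03$, $\mu_S=0.05$, $\sigma_S=0.2$, $\lambda_1=1$, $\eta=0.05$;
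- durable good: $\mu_P=0.08$, $\sigma=(0.1,0.2)$, $\delta=0.005$, $\lambda_2=0.05$, $\ell=0.5$.

At $\varphi=1$ the frictionless solution is $\alpha\approx(0.022,\,0.466,\,0.758,\,0.379)$. This gives $\sigma_Y^2\approx0.0071$, $\kappa\approx0.0177$, $\Delta\approx1.38$ and $C\approx0.84$.

| Leading term | $\theta=0.1\%$ | $\theta=1\%$ | $\theta=5\%$ |
|---|---|---|---|
| Cost of one trade relative to wealth, $\alpha_k\theta$ | 0.08% | 0.76% | 3.8% |
| Critical markup, $C\theta^{3/4}$ | 0.47% | 2.7% | 8.9% |
| Largest surplus relative to wealth at $\varphi=1$, $C\theta^{3/4}/\gamma$ | 0.95% | 5.3% | 18% |

These entries indicate magnitudes only. The proof of Theorem 3.1 needs every crash to move $y$ out of the band. For these parameters that requires much smaller costs, so we claim no error bound at the tabulated values. Theorem 3.3 does apply to all three.

The limit (3.5) does not depend on the parameters. For $\chi=0,\ 0.25,\ 0.5,\ 0.75$ it is approximately $0.50,\ 0.41,\ 0.31,\ 0.21$.

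## 5. Conclusion

Whether the indemnity principle restricts an honest buyer depends on how the insured good is traded. With proportional costs it does not. With lumpy costs, under our assumptions, it does whenever the premium is close enough to fair. For small costs, both the critical markup and the surplus have order $\theta^{3/4}$, which is larger than the cost that causes them.

We have not proved that a single threshold separates the two regimes when costs are large. The design of contracts when the insurer cannot observe the agent's position in the band also remains open.

## References

Altarovici, A., Muhle-Karbe, J., Soner, H.M., 2015. Asymptotics for fixed transaction costs. *Finance and Stochastics* 19, 363–414.

Amaro de Matos, J., Silva, N., 2014. Consuming durable goods when stock markets jump: a strategic asset allocation approach. *Journal of Economic Dynamics and Control* 42, 86–104.

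Arandjelović, A., Perera, R.S., Shevchenko, P.V., Siu, T.K., Sun, J., 2019. Optimal investment, consumption, and insurance with durable goods under stochastic depreciation risk. arXiv:1903.00631, revised version.

Arrow, K.J., 1971. *Essays in the Theory of Risk-Bearing*. Markham.

Atkinson, C., Wilmott, P., 1995. Portfolio management with transaction costs: an asymptotic analysis of the Morton and Pliska model. *Mathematical Finance* 5, 357–367.

Chetty, R., Szeidl, A., 2007. Consumption commitments and risk preferences. *Quarterly Journal of Economics* 122, 831–877.

Cook, P.J., Graham, D.A., 1977. The demand for insurance and protection: the case of irreplaceable commodities. *Quarterly Journal of Economics* 91, 143–156.

Cuoco, D., Liu, H., 2000. Optimal consumption of a divisible durable good. *Journal of Economic Dynamics and Control* 24, 561–613.

Damgaard, A., Fuglsbjerg, B., Munk, C., 2003. Optimal consumption and investment strategies with a perishable and an indivisible durable consumption good. *Journal of Economic Dynamics and Control* 28, 209–253.

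Davis, M.H.A., Norman, A.R., 1990. Portfolio selection with transaction costs. *Mathematics of Operations Research* 15, 676–713.

Doherty, N.A., Schlesinger, H., 1983. Optimal insurance in incomplete markets. *Journal of Political Economy* 91, 1045–1054.

Gerhold, S., Muhle-Karbe, J., Schachermayer, W., 2012. Asymptotics and duality for the Davis and Norman problem. *Stochastics* 84, 625–641.

Grossman, S.J., Laroque, G., 1990. Asset pricing and optimal portfolio choice in the presence of illiquid durable consumption goods. *Econometrica* 58, 25–51.

Herdegen, M., Hobson, D., Jerome, J., 2021. An elementary approach to the Merton problem. *Mathematical Finance* 31, 1218–1239.

Huberman, G., Mayers, D., Smith, C.W., 1983. Optimal insurance policy indemnity schedules. *Bell Journal of Economics* 14, 415–426.

Lauzier, J.-G., 2021. Insurance design and arson-type risks. arXiv:2112.06817.

Mossin, J., 1968. Aspects of rational insurance purchasing. *Journal of Political Economy* 76, 553–568.

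Protter, P.E., 2005. *Stochastic Integration and Differential Equations*, 2nd ed. Springer.

Sun, J., Perera, R.S., Shevchenko, P.V., 2019. Optimal investment-consumption-insurance with durable and perishable consumption goods in a jump diffusion market. arXiv:1903.00631v1.

## Appendix A. Proof of Lemma 1

Write $Z(t)=e^{-\rho t}\Phi(W(t),R(t),P(t))$.

**Part (c).** Itô's formula gives

$$
Z(t)=\Phi(w,R,p)\,\mathcal E(t)\exp\Big(-\int_0^t\frac{u}{\Phi}\,ds\Big).
$$

Here $\mathcal E$ is the positive stochastic exponential of a martingale with bounded integrands, and $u/\Phi$ lies between two positive constants. Thus $Z(t)+\int_0^te^{-\rho s}u\,ds$ is a martingale and $\mathbb E|Z(t)|\to0$. It follows that

$$
Z(t)=\mathbb E\Big[\int_t^\infty e^{-\rho s}u\,ds\,\Big|\,\mathcal F_t\Big],
$$

which proves (c).

The same computation applies to the frictionless wealth $X^*$ with constant shares $\alpha$ and $X^*(0)=1$. Hence $Z^*(t)=e^{-\rho t}V^0(X^*(t),P(t))$ is of class (D) and tends to zero in $L^1$.

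**A tail estimate for $\gamma>1$.** Suppose that $J(\Pi)>-\infty$, and let $\iota>0$. The process $W+\iota X^*$ satisfies the wealth equation (2.1) with the summed controls and durable holdings. It also jumps down at the trades of $\Pi$. Since $H\le0$ and $u$ is increasing,

$$
e^{-\rho t}V^0(W+\iota X^*,P)+\int_0^te^{-\rho s}u(c,R/P)\,ds
$$

is a local supermartingale. It lies between $\iota^BZ^*(t)+\int_0^\infty e^{-\rho s}u\,ds$ and $0$. It is therefore a supermartingale of class (D), with limit $\int_0^\infty e^{-\rho s}u\,ds$. Apply optional sampling at a bounded stopping time $T$ and let $\iota\downarrow0$. By monotone convergence,

$$
\mathbb E\big[e^{-\rho T}|V^0(W(T),P(T))|\big]\le\mathbb E\int_T^\infty e^{-\rho s}|u|\,ds.\tag{A.1}
$$

**Parts (a) and (b).** We may assume that $J(\Pi)>-\infty$. By admissibility and Itô's formula,

$$
Z(t)+\int_0^te^{-\rho s}u\,ds+D(t)=\Phi(w,R,p)+M(t)+\sum_{\tau_n\le t}(\text{change of }Z\text{ at trade }n).\tag{A.2}
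$$

Here $M$ is a local martingale and $D(t)=-\int_0^te^{-\rho s}B\Phi\mathcal H\,ds$ is nondecreasing.

Let $T_n\uparrow\infty$ be bounded stopping times that localise $M$. If $\gamma<1$, then $Z(T_n)\ge0$. If $\gamma>1$, then $\mathbb E|Z(T_n)|\to0$ by (A.1), because $\Phi/V^0$ is bounded.

For (a), stop (A.2) at $T_n\wedge\tau_1$, before any trade, and take expectations. The contribution of $Z(T_n)\mathbf 1_{T_n<\tau_1}$ is nonnegative or tends to zero. The utility integral and the term on $\{\tau_1\le T_n\}$ converge monotonically. This gives (a).

For (b), a trade from $y$ to $y'$ divides $w$ by $1+\varepsilon e^{y'}$. Since

$$
\psi(y')-\log(1+\varepsilon e^{y'})\le0\le\psi(y),\tag{A.3}
$$

no trade increases $Z$. Stop (A.2) at $T_n$, take expectations and let $n\to\infty$. We obtain $J(\Pi)+\mathbb ED(\infty)\le\Phi(w,R,p)$, which proves both assertions. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

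Estimates below are uniform in $\varphi\in[1,\bar\varphi]$ by compactness. We use the following elementary fact.

**(F)** Suppose that the maximum of a concave function over a sphere, intersected with its domain, is below its value at the centre. Then that maximum bounds the function outside the sphere.

### Proof of Theorem 3.1

**Step 1: reduction to a local equation.** Put $Q=B(1-\psi')^2-(1-\psi')+\psi''$. The coefficient of $|b|^2/2$ in (3.2) is $Q(y)$. The second derivative of the $i$th jump term with respect to $j_i$ is a positive multiple of $Q(y_i)$. If $\psi'$ and $\psi''$ are uniformly small, then $Q$ is close to $-\gamma$. In that case $\mathcal H$ is strictly concave in $(\hat c,\hat\pi,\hat q)$.

Let $\mathcal H^{\rm loc}$ be (3.2) with $\psi(y_1)$ and $\psi(y_2)$ replaced by zero, and with $(\psi,\psi',\psi'')(y)$ replaced by numbers $(a_0,a_1,a_2)$. Call

$$
(y,a_0,a_1,a_2,\omega)=(y_0,0,0,0,0)
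$$

the base point. There $\mathcal H^{\rm loc}$ has the nondegenerate interior critical point $(\alpha_c,\alpha_\pi,\alpha_q)$. By the analytic implicit function theorem, this critical point continues analytically near the base point. Denote the critical value by $F(y,a_0,a_1,a_2,\omega)$.

At the base point,

$$
F=F_y=0,\qquad F_{a_2}=\tfrac12\sigma_Y^2,\qquad F_\omega=\alpha_c/\beta,\qquad F_{yy}=-\kappa.\tag{B.1}
$$

The first derivatives follow from the envelope theorem and the first-order condition $\beta(\alpha_c^\beta\alpha_k^{1-\beta})^B=\alpha_v\alpha_c$. To obtain $F_{yy}$, maximise $H$ at fixed $z$ and apply $z^2\partial_z^2$ at $z=\alpha_k$. There are three contributions.

- The consumption terms have maximum $\alpha_c\frac{1-\beta B}{\beta B}(z/\alpha_k)^{(1-\beta)B/(1-\beta B)}$. This gives the first term of $\kappa$ in (3.3).
- The insurance terms have a maximum that is affine in $z$.
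- The remaining terms have Hessian $-\gamma\begin{pmatrix}\sigma_S^2+\Lambda&\sigma_S\sigma_1\\ \sigma_S\sigma_1&|\sigma|^2\end{pmatrix}$ in $(\hat\pi,z)$. Its Schur complement gives the second term of $\kappa$.

By Assumption A, both jump displacements are nonzero at the base point:

$$
y_1-y=-\log(1-\eta\alpha_\pi)\neq0,\qquad y_2-y=\log\big((1-\ell)\varphi^{1/\gamma}\big)<0 .
$$

Choose $\varrho>0$ so that the critical point has $|y_i-y_0|>\varrho$ for $i=1,2$ whenever the five arguments are within $\varrho$ of the base point. By (B.1) we may also require

$$
F(y,0,0,0,\omega)\le-\frac\kappa3(y-y_0)^2+\frac{3\alpha_c}{2\beta}\,\omega\qquad(|y-y_0|\le\varrho,\ 0\le\omega\le\varrho).\tag{B.2}
$$

Suppose that $\psi$ is supported in $[y_0-\varrho,y_0+\varrho]$ and that $\psi,\psi',\psi'',\omega$ are sufficiently small. For $y$ in that interval, $\mathcal H$ and $\mathcal H^{\rm loc}$ agree near the critical point. By strict concavity, that point is the unique global maximiser of $\mathcal H$. Hence

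$$
\max\mathcal H=F(y,\psi,\psi',\psi'',\omega)\qquad(|y-y_0|\le\varrho).\tag{B.3}
$$

**Step 2: the free boundary problem.** Since $F_{a_2}>0$, the equation $F=0$ is locally equivalent to $a_2=G(y,a_0,a_1,\omega)$, with $G$ analytic. At the base point,

$$
G=G_y=0,\qquad G_{yy}=\frac{2\kappa}{\sigma_Y^2},\qquad G_\omega=-\frac{2\alpha_c}{\beta\sigma_Y^2}.
$$

Substitute $y=y_0+h\xi$, $\psi(y)=h^4\Psi(\xi)$ and $\omega=h^2\Omega$. The equation becomes

$$
\Psi''=h^{-2}G(y_0+h\xi,\,h^4\Psi,\,h^3\Psi',\,h^2\Omega).\tag{B.4}
$$

The right side extends analytically to $h=0$, where it equals $(\kappa\xi^2-2\alpha_c\Omega/\beta)/\sigma_Y^2$. The function

$$
E_h(\xi)=h^{-4}\log(1+h^4\alpha_ke^{h\xi})
$$

also extends analytically, with $E_0\equiv\alpha_k$. We impose

$$
\Psi(\xi_\pm)=\Psi'(\xi_\pm)=0,\qquad \Psi(\xi_*)=E_h(\xi_*),\qquad \Psi'(\xi_*)=E_h'(\xi_*).\tag{B.5}
$$

These are six equations for $(\Psi(0),\Psi'(0),\Omega,\xi_-,\xi_*,\xi_+)$. At $h=0$ they are solved by

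$$
\Psi_0(\xi)=\alpha_k\Big(1-\frac{\xi^2}{\Delta^2}\Big)^2,\qquad\Omega_0=\frac{\beta\kappa\Delta^2}{6\alpha_c},\qquad\xi_\pm=\pm\Delta,\qquad\xi_*=0 .
$$

For nearby data, (B.4) has a solution on $[-2\Delta,2\Delta]$ that is analytic in $\xi$, the initial values and the parameters.

The Jacobian of (B.5) at $h=0$ is invertible. To see this, take an element of its kernel. The variation of $(\Psi(0),\Psi'(0),\Omega)$ changes $\Psi$ by a polynomial of degree at most two, and is determined by that polynomial. Since $\Psi_0'$ vanishes at $0$ and $\pm\Delta$, the three value conditions force the polynomial to vanish at these points. It is therefore zero. Since $\Psi_0''\ne0$ at the same points, the derivative conditions force the variations of $\xi_-,\xi_*,\xi_+$ to vanish.

The implicit function theorem now gives a solution of (B.4)–(B.5), analytic in $(h,\varphi)$ for small $h$. It has the expansions stated in (ii).

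For small $h$ we have $0<\Psi\le E_h$ on $(\xi_-,\xi_+)$. Near $\pm\Delta$, the function $\Psi$ is strictly convex with a double zero at $\xi_\pm$. Near $0$, the function $\Psi-E_h$ is strictly concave with a double zero at $\xi_*$. Elsewhere the inequalities follow from uniform convergence to $\Psi_0$.

Let $y_\pm=y_0+h\xi_\pm$ and $y_*=y_0+h\xi_*$. Extend $\psi$ by zero, using the interior value of $\psi''$ at $y_\pm$. Then $\psi$ is a test function with $0\le\psi\le\log(1+\varepsilon e^y)$, and the upper bound is attained at $y_*$. Moreover, $\psi,\psi',\psi'',\omega$ are all $O(h^2)$. Thus (B.3) applies, and $\max\mathcal H=0$ on $[y_-,y_+]$.

**Step 3: the inequality outside the band.** Let $y\notin[y_-,y_+]$. If $|y-y_0|\le\varrho$, then (B.2) and (B.3) give

$$
\max\mathcal H\le\Big(-\frac13+\frac14\Big)\kappa\Delta^2h^2+O(h^3)<0 .
$$

Now let $|y-y_0|>\varrho$. Form $H_h$ from $H$ by multiplying its first term by $e^{B\omega}$ and each $j_i^B$ by $e^{B\max\psi}$. Then $\mathcal H\le H_h$, because $e^{Bt}/B$ increases in $t$. The function $H_h$ is concave in all four shares and converges locally uniformly to $H$.

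Take a closed ball of feasible shares around $\alpha$ on which $|\log z-y_0|<\varrho$. On its boundary, $H\le-2c_0$ for some $c_0>0$. For small $h$ we then have $H_h<-c_0<H_h(\alpha)$ on that boundary. By (F), $H_h<0$ outside the ball, and so $\mathcal H<0$.

**Step 4: optimality.** Under the band strategy, $y$ starts each cycle at $y_*$. It follows a diffusion with smooth coefficients until it reaches $y_\pm$ or a Poisson jump occurs. By Step 1, either jump takes it out of the band. The cycles are independent and identically distributed with positive length, so trades do not accumulate.

The shares stay in a compact feasible set. Wealth therefore solves a linear equation with bounded coefficients and positive jump factors, and the strategy is admissible. Both inequalities in (A.3) are equalities at its trades. Lemma 1(b) and (c) now give $V=\Phi$ and the optimality of the band strategy. This proves (i) and (ii).

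By Lemma 1(b) and Step 3, every optimal strategy stays in $[y_-,y_+]$ and uses the unique maximiser of $\mathcal H$, a.e. The first-order condition for $\hat q$ is

$$
j_2^{-\gamma}e^{-B\psi}=\varphi(1-\psi'),\tag{B.6}
$$

which is (3.4). ∎

### Proof of Theorem 3.2

**Part (i).** Since $\psi(y_2)=0$, the agent gains from a loss exactly when $\log j_2>\psi(y)$. By (B.6) and $B+\gamma=1$, this is equivalent to $\varphi e^{\psi}(1-\psi')<1$. In the scaled variables it reads

$$
h^{-3}\log\varphi<-h^{-3}\log\big(1-h^3\Psi'(\xi)\big)-h\Psi(\xi).\tag{B.7}
$$

The right side is analytic in $(\xi,h,\varphi)$. At $h=0$ it equals

$$
\Psi_0'(\xi)=\frac{4\alpha_k}{\Delta}\,t(1-t^2),\qquad t=-\xi/\Delta .
$$

On $[-\Delta,\Delta]$ this has a unique, nondegenerate maximum, at $t=1/\sqrt3$. The maximum $\Gamma(h,\varphi)$ of the right side of (B.7) over the band is therefore analytic for small $h$. Also $\Gamma(0,1)=C$.

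For small $h$, the function $\log\varphi-h^3\Gamma(h,\varphi)$ is strictly increasing on $[1,\bar\varphi]$. It is negative at $1$ and positive at $\bar\varphi$. Its unique zero is

$$
\varphi^*=1+Ch^3+O(h^4)=1+C\theta^{3/4}+O(\theta).
$$

Hence (B.7) defines a nonempty open subset of the band if $\varphi<\varphi^*$, and the empty set otherwise. In the second case, Theorem 3.1(iii) shows that every optimal strategy obeys (2.3) a.e.

Within a cycle, $y$ is a diffusion with bounded drift and variance rate $|\sigma-b|^2=\sigma_Y^2+O(h)$, killed at rate $\lambda_1+\lambda_2$. It therefore spends positive expected time in each open subinterval of the band. The cycle length $\tau$ has finite mean. By the renewal-reward theorem, the long-run fraction of time in a set is its expected occupation time per cycle divided by $\mathbb E\tau$. This proves (i).

**Part (ii).** Here $\varphi=1+O(h^3)$, and we evaluate $\Delta$, $\sigma_Y$ and $\Psi_0$ at $\varphi=1$. Given a continuous function $k$ on $[-2\Delta,2\Delta]$, let $U$ solve $\frac12\sigma_Y^2U''=-k$ with $U(\pm\Delta)=0$. Then

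$$
U(0)=\sigma_Y^{-2}\int_{-\Delta}^{\Delta}(\Delta-|\xi|)\,k(\xi)\,d\xi .
$$

The generator of the killed diffusion, applied to $h^2U((y-y_0)/h)$, equals $-k+O(h)$. Since $\xi_*=O(h)$ and $U(\xi_\pm)=O(h)$, Dynkin's formula gives

$$
\mathbb E\int_0^\tau k(\xi(s))\,ds=h^2\big(U(0)+O(h)\big)+O(h)\,\mathbb E\tau .
$$

Taking $k=1$ yields $\mathbb E\tau=h^2(\Delta^2/\sigma_Y^2+O(h))$. Dividing the two expressions shows that the long-run distribution of $t=-\xi/\Delta$ converges weakly to the density $1-|t|$ on $[-1,1]$.

Both sides of (B.7) converge uniformly. The limiting inequality is

$$
\frac{3\sqrt3}{2}\,t(1-t^2)>\chi ,
$$

and equality holds at finitely many points only. The substitution $t=\frac2{\sqrt3}\sin s$ turns the left side into $\sin3s$. The solutions in $[-1,1]$ therefore form the interval with endpoints $\frac{\cos v}{\sqrt3}\pm\sin v$, which lies in $[0,1]$. Integrating $1-t$ over this interval gives (3.5).

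**Part (iii).** We have $\ell KP+\theta(1-\ell)KP=(\ell+\varepsilon)R$. By (B.6), the surplus divided by $W$ is

$$
j_2-1-\varepsilon z=\frac{h^3\Psi'-\log\varphi}{\gamma}+O(h^4).
$$

Its maximum over the band is $(1-\chi)Ch^3/\gamma+O(h^4)$. ∎

## Appendix C. Proofs of Theorem 3.3 and Proposition 3.4

### Proof of Theorem 3.3

**Step 1: normalisation.** Lemma 1(b) with $\psi=0$ and $\omega=0$ gives $V\le V^0$. If $\gamma<1$, then $V>0$. If $\gamma>1$, reduce $\bar\varphi$ so that $V$ is finite for all $\varphi\in[1,\bar\varphi]$. By homogeneity we may define a number $\omega\in[0,\infty)$ and a function $\psi\ge0$ through

$$
\mathcal MV=e^{-B\omega}V^0,\qquad V=e^{B(\psi(y)-\omega)}V^0 .
$$

For small costs these agree with the objects in Theorem 3.1, because $\psi-\log(1+\varepsilon e^y)$ has maximum zero there. The number $\omega$ is nondecreasing in $\theta$ and $\varphi$. In particular, for our fixed $\theta$ it is bounded over $\varphi\in[1,\bar\varphi]$.

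Put $x=w/R$ and $f(x)=xe^{\psi(-\log x)}$, so that

$$
V(w,R,p)=e^{-B\omega}V^0(Rf(x),p).
$$

The function $f$ is nondecreasing, hence differentiable a.e. It satisfies $f(x)\ge x$, and the no-trade region is $\{f(x)>x\}$.

**Step 2: the no-trade region does not disappear.** We use the first-trade reduction of Grossman and Laroque (1990). For every admissible $\Pi$,

$$
J(\Pi)\le\mathbb E\Big[\int_0^{\tau_1}e^{-\rho t}u\,dt+e^{-\rho\tau_1}e^{-B\omega}V^0(W(\tau_1),P(\tau_1))\mathbf 1_{\tau_1<\infty}\Big]\le V,\tag{C.1}
$$

where $W(\tau_1)$ is taken just before the trade.

For the first inequality, condition on $\mathcal F_{\tau_1}$. The later increments of $(\mathbf B,N_1,N_2)$ form an independent copy of the driving processes. With the past fixed, the rest of $\Pi$ is an admissible strategy that begins with a trade. Its value is at most $\mathcal MV$.

For the second inequality, fix one strategy that is nearly optimal for $\mathcal MV(1,1)$. Follow $\Pi$ until $\tau_1$, and then follow a rescaled copy of that strategy. Let its error tend to zero.

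Take suprema in (C.1) and multiply by $e^{B\omega}$:

$$
e^{B\psi}V^0=\sup_\Pi\mathbb E\Big[e^{B\omega}\int_0^{\tau_1}e^{-\rho t}u\,dt+e^{-\rho\tau_1}V^0(W(\tau_1),P(\tau_1))\mathbf 1_{\tau_1<\infty}\Big].
$$

The choices available before the first trade do not depend on $\theta$. Thus $\theta$ enters the right side only through $\omega$. Since $e^{B\omega}u$ increases in $\omega$, the function $\psi$ is nondecreasing in $\theta$.

Compare with a fixed cost smaller than $\min(\theta,\theta_0)$, and apply Theorem 3.1. That solution is continuous in $\varphi$. After reducing $\bar\varphi$ once more, we obtain constants $x_0,e_0>0$ such that

$$
f(x_0)\ge x_0+e_0\qquad\text{for all }\varphi\in[1,\bar\varphi].\tag{C.2}
$$

**Step 3: a very small good is replaced at once.** Let $\Theta$ be smooth and nondecreasing, with $\Theta=0$ on $(-\infty,-2]$ and $\Theta=1$ on $[-1,\infty)$. Put $\psi_n(y)=\omega\Theta(y/n)$. We claim that, for some $n$, the pair $(\psi_n,\omega)$ has $\mathcal H\le0$ for all $\varphi\in[1,\bar\varphi]$.

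For $y\ge-n$, the function $\psi_n$ equals its maximum $\omega$ and its derivatives vanish. Hence $\mathcal H\le H\le0$ there. If the claim fails, then for each $n$ there is a loading and a point $y<-n$ with $\sup\mathcal H>0$. Pass to a subsequence along which the loadings converge. Along it $z\to0$, while $\psi_n'$ and $\psi_n''$ tend to zero uniformly.

The terms of $\mathcal H$ that contain $\hat c$ are

$$
\frac{e^{B(\omega-\psi_n)}(\hat c^\beta z^{1-\beta})^B}{\alpha_vB}-(1-\psi_n')\hat c .
$$

Their supremum tends to $0$ if $\gamma<1$, and to $-\infty$ if $\gamma>1$.

For large $n$, the other terms form a concave function of $(\hat\pi,\hat q)\in(-\infty,1/\eta)\times[0,\infty)$, by Step 1 of Appendix B. They converge locally uniformly to $\tilde H$, the function obtained from $H$ by deleting its first term and setting $\hat c=z=0$. This limit is strictly concave. It attains its maximum at $\hat q=0$ and an interior $\hat\pi$. By (F), the suprema converge to $\max\tilde H<\infty$.

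For $\gamma>1$ this contradicts $\sup\mathcal H>0$. For $\gamma<1$, note that $\tilde H$ is the limit of $H$ as $\hat c,z\downarrow0$. By (F), $H$ is bounded above by a negative constant outside a small ball around $\alpha$. Thus $\max\tilde H<0$, which is again a contradiction. The claim follows.

Since $\psi_n\ge0$, the first inequality of (C.1) and Lemma 1(a) give $\psi\le\psi_n$. With $x_1=e^{2n}$ we conclude that

$$
f(x)=x\qquad\text{for all }x\ge x_1\text{ and }\varphi\in[1,\bar\varphi].\tag{C.3}
$$

In particular, $x_0<x_1$.

**Step 4: the principle must bind.** Put $x_2=2x_1/(1-\ell)$. Choose $\zeta\in(0,\gamma]$ so small that

$$
(x_1-x_0)(x_0/x_2)^\zeta>x_1-x_0-e_0.\tag{C.4}
$$

Define $\varphi_\theta=\min\{\bar\varphi,(1-\ell)^{-\zeta}\}$, and fix $\varphi\in[1,\varphi_\theta)$.

At a point $x$ where $f'$ exists, parametrise coverage by the post-loss ratio

$$
x'=\frac{x-\ell+q/R}{1-\ell}.
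$$

The feasible $x'$ form a half-line that is unbounded above. Put $a=f(x)/(1-\ell)$. Then (2.3) reads $f(x')\le a$. Up to a positive factor and an additive constant, (2.4) equals

$$
\mathcal I(x')=\frac{f(x')^B}{B}-\varphi a^{-\gamma}f'(x)\,x'.\tag{C.5}
$$

Call $x$ *slack* if imposing $f(x')\le a$ does not lower $\sup\mathcal I$. Suppose, for a contradiction, that almost every $x$ with $f(x)>x$ is slack. Let

$$
I=\operatorname*{ess\,inf}_{(0,x_2)}\ \frac{f'}{f^\zeta}.
$$

We first show that $I>0$. If $f(x)=x$ and $f'(x)$ exists, then $f'(x)=1$, because $x$ minimises $f(x)-x$. Now let $x$ be slack. Any $x'$ obeying the principle satisfies $x'\le f(x')\le a$, so $2a$ is feasible. The constrained supremum is at most $a^B/B$. Therefore

$$
\frac{(2a)^B}{B}-2\varphi a^Bf'(x)\le\mathcal I(2a)\le\frac{a^B}{B},
$$

which gives $f'(x)\ge(2^B-1)/(2B\varphi)>0$. Since $f\le x_2$ on $(0,x_2)$, it follows that $I>0$.

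Next we improve this bound at a slack point $x<x_1$. Here $a\le x_2/2$. Fix $a^+>a$, and choose $t\in(0,x_2/2)$ with

$$
tI(a^+)^{\zeta-\gamma}\le\frac{(a^+)^B-a^B}{B}.
$$

Every feasible $x'$ with $f(x')\le a$ then satisfies

$$
\frac{f(x'+t)^B-f(x')^B}{B}\ge tI(a^+)^{\zeta-\gamma}.\tag{C.6}
$$

If $f(x'+t)>a^+$, this follows from the choice of $t$. Otherwise, the nondecreasing function $f^B/B$ has derivative $f^{-\gamma}f'\ge I(a^+)^{\zeta-\gamma}$ a.e. on $[x',x'+t]\subset(0,x_2)$. The increment of a nondecreasing function is at least the integral of its derivative, so (C.6) holds in this case too.

Replacing any such $x'$ by $x'+t$ thus changes $\mathcal I$ by at least

$$
t\big[I(a^+)^{\zeta-\gamma}-\varphi a^{-\gamma}f'(x)\big].
$$

The constrained supremum is finite and $x$ is slack, so this number cannot be positive. Letting $a^+\downarrow a$ gives

$$
\frac{f'(x)}{f(x)^\zeta}\ge\frac{I}{\varphi(1-\ell)^\zeta}.
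$$

By (C.3), this inequality holds a.e. on $\{f(x)>x\}$. Almost everywhere on the rest of $(0,x_2)$ we have $f'/f^\zeta\ge x_2^{-\zeta}$. Hence

$$
I\ge\min\Big\{\frac{I}{\varphi(1-\ell)^\zeta},\ x_2^{-\zeta}\Big\}.
$$

Since $I>0$ and $\varphi(1-\ell)^\zeta<1$, we must have $I\ge x_2^{-\zeta}$. Thus $f'\ge(x_0/x_2)^\zeta$ a.e. on $(x_0,x_1)$. By (C.2) and (C.3),

$$
x_1-x_0-e_0\ \ge\ f(x_1)-f(x_0)\ \ge\ (x_1-x_0)(x_0/x_2)^\zeta .
$$

This contradicts (C.4). ∎

### Proof of Proposition 3.4

For a divisible good the state equations are linear, admissibility is preserved by convex combinations, and $u$ is concave. Hence $V$ is concave in $(w,R)$. The function $(BV)^{1/B}$ is then positive, quasi-concave and homogeneous of degree one in $(w,R)$, so it is concave. Put $f(x)=(BV(x,1,1))^{1/B}$. This function is concave and nondecreasing, and (2.4) again reduces to (C.5).

Let $x'$ be feasible with $f(x')>a$. Some feasible level obeys the principle, by the argument in Section 2. By continuity there is therefore a feasible $x''<x'$ with $f(x'')=a$. Since $a>f(x)$, we have $x''>x$ and $f'(x)>0$.

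On $(x'',x')$, concavity gives $f>a$, and $f'\le f'(x)$ a.e. Since $\varphi\ge1$,

$$
\mathcal I'\le\big(f^{-\gamma}-\varphi a^{-\gamma}\big)f'(x)<0\qquad\text{a.e. on }(x'',x').
$$

The function $\mathcal I$ is locally Lipschitz, so $\mathcal I(x'')>\mathcal I(x')$. ∎
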